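# Exact Linear Programs for Partitioning a Graph into Single-Center Subtrees Along Listed Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some nodes of a connected graph $G$ are centers and the others are units. Each unit has a list of routes to centers, and the lists are closed under taking final segments. One route per unit must be chosen, at minimum cost, so that the chosen routes form a forest. When $G$ is a tree, the natural linear program for this problem is known to be integral. We determine how far this extends, in terms of the graph $G/S$ obtained by merging the centers. For a minor-closed class $\mathcal G$, a fixed number of Sherali–Adams rounds gives the integer hull of all instances with $G/S\in\mathcal G$ if and only if $\mathcal G$ excludes an apex graph. In that case the problem is solvable in polynomial time. In every other case it is NP-hard and has no extended formulation of polynomial size, even with flat costs and one shortest route per unit-center pair. Two rounds suffice if $G/S$ is planar. If $G/S$ has Euler genus $g$, then $6g+2$ rounds suffice, and the linear dependence on $g$ is optimal.

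**Keywords:** graph partitioning; districting; order constraints; integral polyhedra; Sherali–Adams hierarchy; apex-minor-free graphs

## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph on $n$ vertices. A set $S$ of $p$ vertices are *centers*, and the vertices of $U=V\setminus S$ are *units*. Serving unit $i$ from center $s$ has a *flat* cost $c_{is}$. In the Minimum Cost Centered Partition Problem (MCP), $G$ must be split, at least total cost, into connected components with one center each.

Apollonio, Lari, Puerto, Ricca, and Simeone [1] came to MCP from political districting, where it arises once the population constraints are moved into a Lagrangean objective. They proved that on trees it has an integral linear programming model. The *order constraints* of this model say that if a unit is served by $s$, then so is the next unit on its way to $s$. They also argued that trees lie close to the border between easy and hard instances.

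Indeed, the hardness result of [12] makes MCP NP-hard on planar graphs with two centers. A tree, however, has two separate virtues: it is thin, and it offers each unit only one way to each center. Order constraints need only the second, and they can be written on any graph once the routes are prescribed. Contiguity has been enforced in this way in territory design since Zoltners and Sinha [21], and in recent work on districting [14]. We ask on which graphs the resulting model can still be solved by linear programming.

A *route* of unit $i$ is a path from $i$ to a center that contains no other center. If a route $\rho$ contains the unit $j$, let $\rho^j$ be its final segment starting at $j$. Every unit $i$ has an explicit nonempty list $R_i$ of at most $\ell$ routes, and we assume throughout that $\rho^j\in R_j$ whenever a listed route $\rho$ contains $j$. A *selection* chooses $x_i\in R_i$ for every $i$ so that $x_j=(x_i)^j$ whenever $j$ lies on $x_i$. Selections are thus the spanning forests, with one center per tree, in which every unit reaches its center by a listed route.

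**Routed Centered Partition Problem (RCP):** Given $G$, $S$, the lists, and a cost $c_\rho$ for each listed route, find a selection of minimum total cost.

On a tree, with all routes listed, RCP contains MCP. With one shortest-path tree per center, it is the model of [21] without side constraints. One may also list all the routes of any number of spanning trees. The heuristic described in [1] optimizes over one such tree at a time, while RCP optimizes over all forests assembled from their routes. With flat costs, RCP solves MCP whenever the lists contain the routes of some optimal forest.

The relevant graph turns out to be the simple graph $G/S$ obtained by merging all centers into one vertex $r$. Recall that an *apex graph* becomes planar after the deletion of one vertex. We prove the following results for RCP.

- If $G/S$ is planar, there is an integral linear program with $O(n\ell^3)$ variables (Theorem 1) and an $O(n\ell^2(n+\ell))$ algorithm (Theorem 4). This covers trees, and all planar graphs whose centers lie on one face, for any $p$.
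- If $G/S$ has Euler genus $g$, then $6g+2$ rounds of the Sherali–Adams procedure [18] give the integer hull (Theorem 2), and $\Omega(g)$ rounds may be needed (Theorem 5).
- If $G/S$ excludes a fixed apex graph as a minor, a fixed number of rounds gives the integer hull (Theorem 3). On every minor-closed class that contains all apex graphs, the problem is NP-hard and has no polynomial-size extended formulation (Theorem 6).

Exactness of the Sherali–Adams procedure is usually derived from bounded treewidth [20] or from properties of the cost functions [19]. Here the treewidth is unbounded and the costs are arbitrary. The reason for exactness is that the route of one unit fixes the routes of all units along it, so a few choices fix a whole separator.

The closest algorithmic work concerns star-shaped regions in pixel grids. Two regions can be found by a closure algorithm [10], and any fixed number in polynomial time [11]. Marx and Pilipczuk [16] pack connected sets in planar graphs by guessing separators made of paths, and the advantage of having terminals on few faces goes back to Erickson, Monma, and Veinott [8]. Apex graphs mark the limit of Eppstein's diameter-treewidth theorem [6], and separators made of the rooted paths of a *given* forest are known for apex-minor-free graphs; see Le [15]. We also use tree-cotree decompositions [7]. Our difficulty is that the forest is unknown, and that a fractional solution does not determine one.

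Section 2 presents the linear programs and proves their exactness. Section 3 gives the combinatorial algorithm for the planar case, and Section 4 contains the lower bounds and the resulting dichotomy.

## 2. LINEAR PROGRAMMING MODELS

With a binary variable for each listed route, RCP reads

$$
\begin{array}{lll}
\min & \sum_\rho c_\rho y_\rho\\
& y_\rho\le y_{\rho^j} & \text{for every listed }\rho\text{ and every unit }j\text{ on }\rho\\
& \sum_{\rho\in R_i}y_\rho=1 & \text{for every } i\in U\\
& y_\rho\in\{0,1\}.
\end{array}\tag{1}
$$

On a tree this is the model of [1].

A *tuple* on a set $A$ of units gives a listed route to each of them. It is *compatible* if any two of its routes that share a unit coincide from that unit on. The *level-$k$ model* $(\mathrm M_k)$ asks for a probability distribution $\mu_A$ on the compatible tuples on $A$, for every $|A|\le k$, such that

$$
\mu_B\text{ is the marginal of }\mu_A\quad\text{whenever }B\subseteq A. \tag{2}
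$$

We put $y_\rho=\mu_{\{i\}}(\rho)$ for $\rho\in R_i$. For fixed $k$, this is a linear program of polynomial size.

The model is the Sherali–Adams relaxation of (1) in probabilistic form. After $k-1$ rounds, the linearized products of at most $k$ variables solve $(\mathrm M_k)$. Indeed, the multiple choice constraints give (2) and annihilate every product containing two routes of one unit. The order constraints then annihilate every product containing two incompatible routes. Conversely, a solution of $(\mathrm M_{k+2})$ satisfies all constraints generated in $k$ rounds, since each involves at most $k+2$ units.

We call $(\mathrm M_k)$ *exact* if, for every solution $\mu$, some random selection has marginal $\mu_A$ whenever $A$ is a single unit or a pair of adjacent units. Its projection on $y$ is then the convex hull of the selections. The objective may even include arbitrary terms on adjacent pairs, such as the length of the district boundaries.

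If $a$ is a tuple on $A$ with $\mu_A(a)>0$, the *conditional* $\mu^a$ is defined by

$$
\mu^a_B(b)=\mu_{A\cup B}(a\cup b)/\mu_A(a),\qquad |B|\le k-|A|,
$$

with value $0$ if $a$ and $b$ disagree. It solves $(\mathrm M_{k-|A|})$ and uses only tuples compatible with $a$. On these sets $B$, $\mu$ is the average of its conditionals.

**Remark 1.** Level 2 fails already for $G/S=K_4$. Take a triangle of units, each adjacent to its own center. A unit may go straight to its center, or through the next unit to the center of that unit. At most one unit can take its long route. Yet $(\mathrm M_2)$ allows all three long routes to have value $1/2$, by making exactly one route long in every pair.

**Remark 2.** We do not use the second, branching model of [1], whose relaxation is not integral as stated there. Let $i,j$ be adjacent units, with $j$ adjacent to centers $s_1,s_2$ and $i$ adjacent to center $s_3$. Put $1/2$ on the arcs $ij,is_3,js_1,js_2$. With all benefits equal to 1, the relaxation attains $5/2$, while the integer optimum is $2$.

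### 2.1. A Face Formulation

We work in a setting that also covers the later subsections. Let $\Sigma$ be a simplicial triangulation of a connected compact surface with Euler genus $g$ and $h$ boundary cycles. Fix a nonempty set of vertices, called *anchors*, that contains all boundary vertices. Let $q$ be the number of anchors off the boundary.

Every vertex has a finite set of *states*. A state of a non-anchor *points* to a neighbor and prescribes a state for that neighbor. We require that following these prescriptions from any state traces a path ending at an anchor. The states met on this path form the *closure* of the initial state.

A tuple $a$ of states is *compatible* if the closures of its members agree wherever they overlap. Their union is the closure of $a$, and $W(a)$ is the set of vertices on which it is defined. A *labeling* is a compatible tuple on all vertices. A *$k$-local family* is defined like a solution of $(\mathrm M_k)$, with states in place of routes, and so are its conditionals. In the basic example, the states of a unit are its routes, and the only anchor is $r$, which has one trivial route.

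A *forest* $F$ chooses a neighbor as parent for every non-anchor, so that every vertex descends from an anchor. Each vertex counts as its own descendant, and we identify $F$ with its set of parent edges. The forest *extends* $a$ if it contains all pointers in the closure of $a$. Every compatible tuple has such an extension, since $\Sigma$ is connected. If $F$ extends a tuple containing both ends of an edge $e$, then $e\in F$ exactly when one end points to the other. We then say that the tuple *points along* $e$.

Let $\Gamma$ be the dual graph, whose nodes are the faces and whose edges are the non-boundary edges of $\Sigma$. The faces around a vertex form a cycle of $\Gamma$, or a path if the vertex is on the boundary. Put $D_F=\Gamma-F$.

In the next two lemmas, $a$ is a compatible tuple and $K$ is a set of edges with both ends in $W(a)$.

**Lemma 1.** *The components of $D_F-K$, as sets of faces, and their cycle ranks are the same for all forests $F$ that extend $a$.*

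**Proof.** Delete from $\Gamma$ the set $K$ and the pointer edges in the closure of $a$. The resulting graph does not depend on $F$. To obtain $D_F-K$, delete the parent edges of the non-anchors $v\notin W(a)$, treating parents before children. When the turn of $v$ comes, the cycle of faces around $v$ is still intact. Hence the deletion disconnects nothing, and it lowers by one the cycle rank of the component containing these faces. ∎

In particular, $D_F$ is connected. Its cycle rank is

$$
\beta=|E(\Gamma)|-\#\{\text{non-anchors}\}-|V(\Gamma)|+1=g+h+q-1, \tag{3}
$$

where the second equality is Euler's formula.

**Lemma 2.** *Let $F$ extend $a$ and let $z\notin W(a)$. The faces and the edges of $D_F-K$ that contain a descendant of $z$ form a connected subgraph $T_z$ of $D_F-K$.*

**Proof.** No descendant of $z$ lies in $W(a)$, so none is incident with $K$. We use induction from the leaves. The cycle or path of faces around $z$ stays connected when the parent edge of $z$, if any, is removed, because non-anchors are off the boundary. Every other edge of $F$ at $z$ leads to a child $v$, and its two faces belong to the connected graph $T_v$. Finally, $T_z$ is the union of these graphs $T_v$ and the remaining part of the cycle or path. ∎

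Note that if $F$ also extends a tuple $b$ on a face or on an edge of $D_F-K$, then that face or edge belongs to $T_z$ exactly when $z\in W(b)$.

Now let $a$ be a compatible tuple on the vertices of a set $\Phi$ of faces, and let $K$ consist of the edges of these faces. We call $a$ *cutting* if $D_F-K$ is acyclic for one forest extending $a$, and hence for all of them. If $\beta=0$, the empty tuple is cutting.

**Lemma 3.** *Let $a$ be cutting. For each face $\varphi$, let $\lambda_\varphi$ be a probability distribution on the compatible triples on $\varphi$ that are compatible with $a$. Suppose that any two faces sharing an edge induce the same distribution on its ends. Then some random labeling extending $a$ has marginal $\lambda_\varphi$ on every face $\varphi$.*

**Proof.** Call a triple *supported* if it has positive probability. We first find a labeling all of whose triples are supported. Supported triples agree with the closure of $a$, so no conflict can arise on $W(a)$.

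Let $e\notin K$ be a non-boundary edge. Let $d$ be a pair of states on its ends that has positive probability and does not point along $e$. For every forest $F$ extending $a\cup d$, the two faces of $e$ lie in different components of $D_F-K-e$. By Lemma 1, these two *sides* of $(e,d)$ do not depend on $F$.

*Claim: For each side $Y$ of $(e,d)$, states can be assigned to the vertices of the faces in $Y$, in agreement with the closure of $d$, so that all these faces have supported triples.*

We use induction on $|Y|$. Let $\psi$ be the face of $e$ in $Y$. By the condition on marginals, $d$ extends to a supported triple $b$ on $\psi$. Choose $F$ extending $a\cup b$.

For each edge $e'\ne e$ of $\psi$ that belongs to $D_F-K$, let $d'$ be the restriction of $b$ to $e'$, and let $Y'$ be the side of $(e',d')$ not containing $\psi$. Since $D_F-K$ is acyclic, $Y$ is the disjoint union of $\{\psi\}$ and these sets $Y'$, of which there are at most two. The induction hypothesis gives an assignment for each $Y'$.

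Consider a vertex $z\notin W(a)$ of a face in $Y'$ that also lies in $W(b)$ or in a face of the other such set. Then $T_z$ contains a face in $Y'$ and a face outside $Y'$. By Lemma 2 it contains $e'$, so $z\in W(d')$. The assignment for $Y'$ therefore gives $z$ its state in the closure of $b$. Thus the assignments agree with each other and with the closure of $b$, and their union proves the claim.

The same step, started from any supported triple and applied to all three edges of its face, handles a whole component of $D_F-K$. By Lemma 2, different components share only vertices of $W(a)$. We obtain an assignment $x$ with all triples supported. Each pointer runs along an edge of a face with a compatible triple, so all prescriptions are obeyed and $x$ is a labeling.

We finish by peeling, as in [1, Theorem 1]. Let $\delta=\min_\varphi\lambda_\varphi(x|_\varphi)>0$. If $\delta=1$, we are done. Otherwise, subtract $\delta$ from each $\lambda_\varphi(x|_\varphi)$ and divide by $1-\delta$. The hypotheses still hold and fewer triples are supported, so induction completes the proof. ∎

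Suppose now that $G/S$ is planar and that there are at least three units. Add edges to make $G/S$ a triangulation of the sphere, leaving the lists unchanged. The *face formulation* has a variable $\lambda_\varphi(b)\ge0$ for every face $\varphi$ and every compatible triple $b$ of routes on it. Its constraints are

$$
\begin{array}{ll}
\sum_b\lambda_\varphi(b)=1 & \text{for every face }\varphi,\\[2pt]
\sum_{b\supset d}\lambda_\varphi(b)=\sum_{b\supset d}\lambda_\psi(b) & \text{for every edge }e\text{, with faces }\varphi,\psi\text{, and every pair }d\text{ on }e.
\end{array}\tag{4}
$$

**Theorem 1.** *If $G/S$ is planar, the polytope (4) has $O(n\ell^3)$ variables and is integral, and its extreme points correspond to the selections. In particular, $(\mathrm M_3)$ is exact.*

**Proof.** Every selection gives a binary point of (4). Since $g=h=0$ and $q=1$, formula (3) gives $\beta=0$. By Lemma 3 with the empty tuple, every point of (4) is a convex combination of selections. A solution of $(\mathrm M_3)$ restricts to a point of (4). ∎

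### 2.2. Graphs of Bounded Genus

When $\beta>0$, we must find a cutting tuple, and the faces that give one depend on the forest. We show that they can be recognized locally and counted by a linear identity.

**Lemma 4.** *Let $t\ge3$ and let $\mu$ be a $(6\beta+t)$-local family. On the sets of at most $t$ vertices, $\mu$ is a convex combination of conditionals $\mu^a$, where each $a$ is a cutting tuple on at most $6\beta$ vertices.*

**Proof.** Fix a face $\varphi_0$. Given a forest $F$, call an edge $e$ of $D_F$ *pendant* if $D_F-e$ has a component that is a tree and does not contain $\varphi_0$. A pendant edge gives charge 1 to its face in that component. Every other edge of $D_F$ gives charge $1/2$ to each of its faces. Let $\gamma(\varphi)$ be the total charge of $\varphi$, and define the integer weights

$$
w(\varphi_0)=2\gamma(\varphi_0),\qquad w(\varphi)=2\gamma(\varphi)-2\quad(\varphi\ne\varphi_0).
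$$

They sum to $2\beta$ and have three further properties.

(i) *They are nonnegative.* Suppose that $\varphi\neq\varphi_0$ receives no charge from a pendant edge. Then each pendant edge at $\varphi$ leads into a tree avoiding $\varphi_0$, so some edge at $\varphi$ is not pendant. If there were only one such edge, it would be pendant itself. Hence $\gamma(\varphi)\ge1$.

(ii) *Every cycle of $D_F$ contains a face of positive weight.* No edge of the cycle, or of a shortest path from $\varphi_0$ to it, is pendant. The face where they meet is either $\varphi_0$, with charge at least 1, or another face, with charge at least $3/2$.

(iii) *They are local.* By Lemma 1 with $K=\{e\}$, the charges given by $e$ are the same for all forests extending a compatible pair on $e$. Hence $w(\varphi)$ has the same value $w(\varphi,b)$ for all forests extending a compatible triple $b$ on $\varphi$.

We claim that every 3-local family $\nu$ satisfies

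$$
\sum_\varphi\sum_b w(\varphi,b)\,\nu_\varphi(b)=2\beta. \tag{5}
$$

By (iii), the expected charge given by an edge of $\Gamma$ is the probability that neither end points to the other. The two ends cannot point to each other in a compatible pair, and each non-anchor points along exactly one edge. The expected total charge is therefore $|E(\Gamma)|-\#\{\text{non-anchors}\}$, and (5) follows from (3).

We now condition repeatedly, starting from the empty tuple. Let $a$ be the current tuple, defined on the vertices of a set $\Phi$ of faces. Put

$$
m=2\beta-\sum_{\varphi\in\Phi}w(\varphi,a|_\varphi).
$$

Then $m\ge0$ by (i). We maintain that $\mu^a$ is $(3m+t)$-local.

If $m=0$, then for any forest extending $a$, all faces of positive weight lie in $\Phi$. So $a$ is cutting by (ii).

If $m>0$, let $c$ be a tuple on a set $C$ with $|C|\le3(m-1)+t$. When $\mu^a_C(c)>0$, apply (5) to $\mu^{a\cup c}$ and multiply by $\mu^a_C(c)$. This gives

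$$
\mu^a_C(c)=\sum_{\varphi\notin\Phi}\ \sum_{b:\ \mu^a_\varphi(b)>0}\frac{w(\varphi,b)\,\mu^a_\varphi(b)}{m}\ \mu^{a\cup b}_C(c).
$$

The equality is trivial when $\mu^a_C(c)=0$. Its coefficients are nonnegative and independent of $c$, and the case $C=\emptyset$ shows that they sum to 1. In each term with a positive coefficient, adding $\varphi$ to $\Phi$ lowers $m$ by at least 1 and uses at most three more vertices. The process therefore ends after at most $2\beta$ steps. ∎

We shall need to *pad* an embedded simple graph to a simplicial triangulation without subdividing its edges. Add paths of new vertices along the boundary and across the faces until the embedding is cellular. Then put a ring of new vertices inside each face, triangulate the strip between the ring and the facial walk, and join the ring to one more new vertex.

Give each new vertex off the boundary a fixed parent, so that following parents leads to an old vertex or a boundary vertex, called its *host*. The new vertex has the states of its host, and each of them prescribes the same state for the parent. A $k$-local family extends to these vertices by copying the states of their hosts.

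**Theorem 2.** *If $G/S$ has Euler genus at most $g$, then $(\mathrm M_{6g+3})$ is exact.*

**Proof.** Pad an embedding of $G/S$, with $r$ as the only anchor. Then $\beta\le g$. Apply Lemma 4 with $t=3$, and apply Lemma 3 to each conditional. The mixture of the resulting random labelings has the required marginal on every face, and hence on every unit and every edge. Its restriction to the units is a random selection. ∎

**Corollary 1.** *If $G$ is a plane graph whose centers lie on $f$ faces, then $(\mathrm M_{12f-9})$ is exact. One can always take $f\le p$.*

**Proof.** Assign each center to one of these faces, and merge the centers assigned to each face inside it. At most $f-1$ handles suffice to merge the resulting vertices. So $G/S$ has Euler genus at most $2(f-1)$. ∎

### 2.3. Graphs Excluding an Apex Minor

A graph $\tau$ is *strongly $\kappa$-almost embeddable* if it has a set $A_0$ of at most $\kappa$ *apices* such that $\tau-A_0=\tau_0\cup\tau_1\cup\dots\cup\tau_h$, with $h\le\kappa$, and the following conditions hold.

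- The graph $\tau_0$ is embedded in a surface of Euler genus at most $\kappa$ with $h$ boundary cycles, and it meets the boundary only in vertices.
- The *vortices* $\tau_1,\dots,\tau_h$ are pairwise disjoint. The vertices that $\tau_j$ shares with $\tau_0$ are exactly those on the $j$-th boundary cycle, say $v_1,\dots,v_m$ in order. Moreover, $\tau_j$ has a path decomposition $B_1,\dots,B_m$ with $v_l\in B_l$ and $|B_l|\le\kappa$.
- No apex is adjacent to a vertex of $\tau_0$ outside the vortices.

The *torso* of a part of a tree decomposition is the subgraph induced by that part, with each intersection with a neighboring part made into a clique. We use the following theorem of Dvořák and Thomas [5], in the form given in [4].

> *For every apex graph $X$ there is a $\kappa$ such that every graph with no $X$ minor has a tree decomposition whose torsos are strongly $\kappa$-almost embeddable.*

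A clique on $t$ vertices of $\tau-A_0$ has at most $3t+3\kappa$ edges in $\tau_0$ and at most $\kappa t$ edges in the vortices. Hence the cliques of $\tau$ have at most $\omega=\omega(\kappa)$ vertices.

Take such a decomposition of $G/S$, rooted at a part containing $r$. For a torso $\tau$, let $P$ be its intersection with its parent, and put $P=\{r\}$ for the root. Thus $|P|\le\omega$. We treat $r$ as a unit whose one trivial route is compatible with every route.

**Lemma 5.** *There is a $k_0=k_0(\kappa)$ with the following property. For every torso $\tau$ and every solution $\mu$ of $(\mathrm M_{k_0})$, some random assignment of routes to $V(\tau)$ has marginal $\mu_Q$ on every clique $Q$ of $\tau$.*

**Proof.** After conditioning on the routes of $A_0$, we may regard them as fixed and consider only cliques of $\tau-A_0$. We may also assume that $\tau_0$ is nonempty.

*Step 1: the states.* Pad $\tau_0$ to a triangulation. The anchors are the boundary vertices and the vertices of $P\cap V(\tau_0)$. Every anchor receives a *bag*:

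- a boundary vertex $v_l$, and each new boundary vertex between it and the next old one, receives $B_l$;
- any other anchor $z$ receives $\{z\}$.

The states of an anchor are the compatible tuples of routes on its bag.

Let $z\in V(\tau_0)$ be a non-anchor, and let $\rho\in R_z$. In $G/S$, the route $\rho$ ends at $r$, so it must reach $P$. Let $z'$ be its next vertex in $\tau$. As $z\notin P$, either $z'$ follows $z$ directly or the route between them runs inside the branch of one child. In both cases $zz'$ is an edge of $\tau$. It belongs to $\tau_0$, since $z$ lies in no vortex and is adjacent to no apex.

Repeating this step, $\rho$ traces a path in $\tau_0$ up to a first anchor, called its *foot*. A state of $z$ is a compatible tuple consisting of a route $\rho\in R_z$ and routes for the bag of the foot of $\rho$. It points to $z'$, and it prescribes the route $\rho^{z'}$ together with the same routes for that bag.

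Each state mentions at most $\kappa+1$ units. Define the probability $\hat\mu$ of a tuple of states as the $\mu$-probability of all the routes that it mentions. This probability is zero if they disagree on a unit or are incompatible.

The marginal conditions for $\hat\mu$ follow by summing first over the routes of a bag and then over $\rho$. A tuple of positive probability is compatible, because two traced paths that meet have the same continuation, the same foot, and the same routes on its bag. By (3), $\beta\le2\kappa+\omega$. So, for a suitable $k_0(\kappa)$, the family $\hat\mu$ is $(6\beta+\omega+3)$-local.

*Step 2: the random assignment.* For $z\in V(\tau)\setminus A_0$, define a set $N(z)$ as follows. If $z$ lies in a vortex, it consists of the boundary vertices whose bag contains $z$. Otherwise $N(z)=\{z\}$. The set $N(z)$ is connected, and all states of its vertices mention $z$. If $z$ and $z'$ are adjacent in $\tau$, some face meets both $N(z)$ and $N(z')$.

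Call a labeling *coherent* if adjacent vertices give the same route to every unit that both mention. A coherent labeling assigns a well-defined route to $z$, read anywhere on $N(z)$. Every labeling whose triples all have positive probability under $\hat\mu$ is coherent.

For a clique $Q$, let $C$ contain one vertex of $N(z)$ for each $z\in Q$. Then $\mu_Q$ is obtained from $\hat\mu_C$ by reading the routes of $Q$. By Lemma 4 with $t=\omega+3$, it is enough to treat one conditional $\nu=\hat\mu^a$, with $a$ cutting. Lemma 3 gives a random coherent labeling with the face marginals of $\nu$. This labeling does not depend on $Q$. We must show that it assigns each tuple $\sigma$ to $Q$ with the same probability as $\nu_C$ does.

*Step 3: the cliques.* We claim that some affine function $\Lambda$ of the face marginals has the following value on every coherent labeling $x$ extending $a$: it is 1 if $x$ assigns $\sigma$ to $Q$, and 0 otherwise.

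If $N(z)$ meets $W(a)$, the route of $z$ is the same in all these labelings. So it suffices to treat the set $Q'$ of the other vertices of $Q$, and we may assume $Q'\ne\emptyset$.

Let $F$ be the forest of $x$. For $z\in Q'$, the union $\bigcup_{v\in N(z)}T_v$ is a subtree of the acyclic graph $D_F-K$. This follows from Lemma 2 and the connectivity of $N(z)$. Any two of these subtrees share a face, since $Q'$ is a clique. By the Helly property of subtrees, their intersection is a nonempty tree, which has one more face than it has edges.

Say that a face, or an edge of $D_F-K$, *shows* $\sigma$ if the closure of its states meets every $N(z)$, $z\in Q'$, and gives $z$ the route $\sigma_z$ there. If $x$ agrees with $\sigma$ on $Q'$, the faces and edges that show $\sigma$ are exactly those of the above tree. Otherwise there are none. Hence

$$
\#\{\text{faces showing }\sigma\}-\#\{\text{edges showing }\sigma\}
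$$

is the required indicator. Whether a face or an edge is counted depends only on its own states. This proves the claim.

The probability that our random labeling assigns $\sigma$ to $Q$ is therefore $\Lambda(\nu)$. To evaluate it, take a tuple $c$ on $C$ with $\nu_C(c)>0$. The family $\nu^c$ is 3-local. By Lemma 3, its face marginals come from a random coherent labeling, which extends both $a$ and $c$. Thus $\Lambda(\nu^c)$ is 1 if $c$ assigns $\sigma$ to $Q$, and 0 otherwise. The equality $\Lambda(\nu)=\sum_c\nu_C(c)\Lambda(\nu^c)$ completes the proof. ∎

**Theorem 3.** *For every apex graph $X$ there is a $k$ such that $(\mathrm M_k)$ is exact whenever $G/S$ has no $X$ minor.*

**Proof.** Put $k=k_0+\omega$, and let $\mu$ solve $(\mathrm M_k)$. Visit the torsos from the root down. On reaching $\tau$, the only vertices of $\tau$ that already have routes are those of $P$. Let $\pi$ be their tuple. Draw routes for $V(\tau)$ by applying Lemma 5 to $\mu^\pi$. They agree with $\pi$.

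The set $P$ is a clique of the parent torso. By induction, $\pi$ has distribution $\mu_P$, and so every clique $Q$ of $\tau$ receives the distribution $\mu_Q$. This covers every unit and every edge of $G/S$. In particular, adjacent units always receive compatible routes. Following each route one edge at a time shows that the assignment is a selection. ∎

## 3. A COMBINATORIAL ALGORITHM FOR THE PLANAR CASE

Dynamic programs give rise to integral linear programs [17]. In the opposite direction, the proof of Lemma 3 yields a dynamic program. Let $G/S$ be planar and triangulated as in (4). Charge the cost of each unit to one of its faces, and let $c_\psi(b)$ be the resulting cost of the triple $b$ on the face $\psi$.

Let $\psi$ be a face, let $e$ be one of its edges, and let $d$ be a compatible pair on $e$ that does not point along it. Define

$$
z(\psi,e,d)=\min_{b\supset d}\Big\{c_\psi(b)+\sum_{e'}z(\psi',e',b|_{e'})\Big\}. \tag{6}
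$$

Here $b$ ranges over the compatible triples on $\psi$. The edge $e'$ ranges over the other edges of $\psi$ along which $b$ does not point, and $\psi'$ is the second face of $e'$. An empty minimum is $+\infty$. The output is the same expression for one fixed face, with $b$ ranging over all its compatible triples and all three edges eligible.

**Theorem 4.** *If $G/S$ is planar, RCP can be solved with $O(n\ell^2(n+\ell))$ arithmetic operations.*

**Proof.** As in Lemma 3, the side of $(e,d)$ containing $\psi$ is the disjoint union of $\{\psi\}$ and the sides occurring on the right of (6). Thus the recursion is acyclic, and each complete sequence of choices visits every face once. The gluing argument of that lemma shows that the chosen triples form a selection. Conversely, a selection with forest $F$ gives a sequence of choices of the same cost, by following the tree $D_F$.

There are $O(n\ell^2)$ pairs of routes on edges, and each can be tested for compatibility in $O(n)$ time. Each of the $O(n\ell^2)$ values (6) then takes $O(\ell)$ operations, if computed values are stored. An optimal selection is recovered from the minimizing triples. ∎

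## 4. FURTHER COMPLEXITY RESULTS

We now show that the hypotheses of Section 2 cannot be relaxed, even in the setting closest to [1]. Call an instance *basic* if its costs are flat and binary, and its lists contain exactly one route for each unit-center pair, this route being a shortest path. An *extended formulation* is a polyhedron that projects linearly onto the convex hull of the selections. Its size is its number of inequalities.

**Theorem 5.**

(a) *RCP is NP-hard on basic instances with $G$ planar and $G/S$ an apex graph.*

(b) *These instances have no extended formulations of polynomial size.*

(c) *For every $m\geq 2$, one of these instances has $O(m^2)$ vertices and positive optimum, while $(\mathrm M_k)$ has value zero for all $k<m/16$.*

(d) *There is a constant $\eta>0$ such that, for all large $g$, some basic instance has $G/S$ of Euler genus at most $g$ and positive optimum, while $(\mathrm M_k)$ has value zero for all $k\le\eta g$.*

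**Proof.** All parts use one construction. Let $J$ be a connected graph in which each vertex $v$ has a variable $\xi_v$ with finite domain $\Delta_v$. Each edge $vw$ carries one or more clauses of the form "$\xi_v\in I$ or $\xi_w\in I'$".

The graph $G$ has a unit for each $v\in V(J)$, with a pendant center $s_{v,\alpha}$ for each $\alpha\in\Delta_v$. It also has a unit for each clause, adjacent to the two corresponding units $v$ and $w$. There are no other edges. The routes to $s_{v,\alpha}$ follow a breadth-first tree of $G-S$ rooted at $v$.

Unit $v$ has cost 0 at its own centers. A clause unit has cost 0 at $s_{v,\alpha}$ for $\alpha\in I$, and at $s_{w,\alpha}$ for $\alpha\in I'$. All other costs are 1.

This instance is basic. It is feasible, since one center can serve all units. A selection of cost zero amounts to a satisfying assignment, together with a choice of one true alternative in each clause. If $J$ is planar, then $G$ is planar and $G/S$ is an apex graph.

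(a) Take $\Delta_v=\{1,2,3\}$, with the clauses "$\xi_v\ne\alpha$ or $\xi_w\ne\alpha$" for $\alpha=1,2,3$. The optimum is zero exactly when $J$ is 3-colorable. This is NP-complete to decide for planar $J$ [9].

(b) Take $\Delta_v=\{0,1\}$, with the clause "$\xi_v=0$ or $\xi_w=0$". The selections of cost zero span a face that projects onto the stable set polytope of $J$. The stable set polytopes of planar graphs have no extended formulations of polynomial size [2].

(c) We use parity constraints, a standard source of lower bounds [13]. Give one vertex of $J$ charge 1 and all others charge 0. Let $\Delta_v$ consist of the binary vectors on the edges at $v$ whose sum equals the charge of $v$ modulo 2. For $e=vw$, impose $\xi_v(e)=\xi_w(e)$ by the two clauses

$$
\xi_v(e)=0\ \text{ or }\ \xi_w(e)=1,\qquad\qquad \xi_v(e)=1\ \text{ or }\ \xi_w(e)=0.
$$

Summing the parity conditions shows that there is no satisfying assignment, so the optimum is positive.

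Suppose that $J$ has maximum degree at most 4, and that deleting at most $8k$ edges always leaves a *large* component, with more than half of the vertices. For a set $A$ of at most $k$ units, let $V_A$ consist of the vertices of $J$ that belong to $A$ or occur in a clause of $A$. Let $E_A$ be the set of their incident edges, so that $|E_A|\le8k$.

Choose a vertex $z$ in the large component of $J-E_A$. Then $z\notin V_A$. Reverse the charge of $z$, and draw uniformly a binary vector on $E(J)$ that satisfies the modified parity conditions. Such vectors exist, since $J$ is connected and the total charge is now even. The vector gives every $v\in V_A$ a value in $\Delta_v$, and it gives every clause of $A$ exactly one true alternative. It therefore defines a compatible tuple of cost zero on $A$. Let $\mu_A$ be the distribution of this tuple.

The distribution does not depend on $z$. Indeed, two choices of $z$ are joined by a path avoiding $E_A$, and flipping the bits on that path is a bijection between the two solution sets. If $B\subseteq A$, the vertex $z$ chosen for $A$ may also be used for $B$. Hence (2) holds, and $(\mathrm M_k)$ has value zero.

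Now let $J$ be the $m\times m$ grid. Deleting fewer than $m/2$ edges leaves more than half of the rows and at least one column intact. The hypothesis thus holds for $k<m/16$.

(d) Use the construction of (c) on a cubic graph $J$ with $N$ vertices and edge expansion at least a constant $\varepsilon>0$. Such graphs exist for all large even $N$ [3]. Leaving no large component requires deleting at least $\varepsilon N/2$ edges. The graph $G/S$ has $O(N)$ edges, and hence Euler genus $O(N)$. Take $N$ proportional to $g$. ∎

The next theorem combines the upper and lower bounds.

**Theorem 6.** *Let $\mathcal G$ be a minor-closed class, and consider the instances of RCP with $G/S\in\mathcal G$.*

(a) *If some apex graph is not in $\mathcal G$, a fixed number of Sherali–Adams rounds applied to (1) gives the convex hull of the selections. Consequently, there are extended formulations of polynomial size, and RCP is solvable in polynomial time.*

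(b) *Otherwise, no fixed number of rounds suffices, there are no extended formulations of polynomial size, and RCP is NP-hard. All three statements hold already for basic instances.*

**Proof.** In case (a), no graph of $\mathcal G$ has the missing apex graph as a minor, so Theorem 3 applies. Linear programming gives the optimal value or detects infeasibility. An optimal selection is obtained by fixing $y_\rho=1$ for one unit at a time, keeping the value unchanged. In case (b), $\mathcal G$ contains every apex graph, and Theorem 5(a)–(c) applies. ∎

The number of rounds in Theorem 6(a) depends on the constant of the structure theorem, and we have not made it explicit. For planar $G$ with the centers on $f$ faces, Corollary 1 and Theorem 5(c) place the worst-case number of rounds between $\Omega(\sqrt f)$ and $O(f)$. Its exact order remains open.

## REFERENCES

[1] N. Apollonio, I. Lari, J. Puerto, F. Ricca, and B. Simeone, Polynomial algorithms for partitioning a tree into single-center subtrees to minimize flat service costs, Networks 51 (2008), DOI 10.1002/net.20197.

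[2] D. Avis and H.R. Tiwary, On the extension complexity of combinatorial polytopes, Math Program 153 (2015), 95–115.

[3] B. Bollobás, The isoperimetric number of random regular graphs, European J Combin 9 (1988), 241–244.

[4] V. Dujmović, P. Morin, and D.R. Wood, Layered separators in minor-closed graph classes with applications, J Combin Theory Ser B 127 (2017), 111–147.

[5] Z. Dvořák and R. Thomas, List-coloring apex-minor-free graphs, arXiv:1401.1399, 2014.

[6] D. Eppstein, Diameter and treewidth in minor-closed graph families, Algorithmica 27 (2000), 275–291.

[7] D. Eppstein, Dynamic generators of topologically embedded graphs, Proc 14th ACM-SIAM Symp Discrete Algorithms, 2003, pp. 599–608.

[8] R.E. Erickson, C.L. Monma, and A.F. Veinott, Send-and-split method for minimum-concave-cost network flows, Math Oper Res 12 (1987), 634–664.

[9] M.R. Garey, D.S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, Theoret Comput Sci 1 (1976), 237–267.

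[10] M. Gibson, D. Han, M. Sonka, and X. Wu, Maximum weight digital regions decomposable into digital star-shaped regions, Proc ISAAC, 2011, pp. 724–733.

[11] M. Gibson, K. Varadarajan, and X. Wu, Computing regions decomposable into m stars, Proc ESA, 2014, pp. 480–491.

[12] C. Gray, F. Kammer, M. Löffler, and R.I. Silveira, Removing local extrema from imprecise terrains, Comput Geom 45 (2012), 334–349.

[13] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret Comput Sci 259 (2001), 613–622.

[14] W. Gurnee and D.B. Shmoys, Fairmandering: A column generation heuristic for fairness-optimized political districting, arXiv:2103.11469, 2021.

[15] H. Le, Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$, arXiv:2611.31072, 2026.

[16] D. Marx and M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, arXiv:1504.05476, 2015.

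[17] R.K. Martin, R.L. Rardin, and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper Res 38 (1990), 127–138.

[18] H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J Discrete Math 3 (1990), 411–430.

[19] J. Thapper and S. Živný, The power of Sherali–Adams relaxations for general-valued CSPs, SIAM J Comput 46 (2017), 1241–1279.

[20] M.J. Wainwright and M.I. Jordan, Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations, Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.

[21] A.A. Zoltners and P. Sinha, Sales territory alignment: A review and model, Management Sci 29 (1983), 1237–1256.
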